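# Learning Generative Models with Arbitrary Source Dependencies without Labeled Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Weak supervision infers a latent label from the outputs of many noisy sources. Existing guarantees need the dependencies among the sources to be known or sparse, or need a nonconvex objective to be convex on the region searched. Yet the dependencies that cause failures in practice, such as copies and logical compositions, can be dense and arbitrarily strong. We give a polynomial-time algorithm that allows any unknown factors of bounded order among the sources, including hard constraints, together with sparse dependencies that involve the label. Except with small probability, its predictor either reports the true label posterior or declines to answer. It answers wherever the label and a constant number of informative sources are not nearly determined by the remaining sources, and we show that neither requirement can be dropped. When no source is nearly determined by the others, we recover the entire dependency structure in polynomial time, for dense models of any fixed order.

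## 1. Introduction

Data programming replaces hand labeling with heuristics whose outputs are combined by a generative model (Ratner et al., 2016). The quality of the resulting labels depends on how the model accounts for dependencies among the heuristics. Bach et al. (2017) proposed to learn these dependencies from unlabeled data by maximizing a marginal pseudolikelihood. Their guarantee assumes that this objective is strongly convex on the feasible set. Later guarantees rely on sparsity and incoherence instead (Varma et al., 2019).

The failures that motivated this work are of a different kind. Bach et al. report heuristics that are compositions of one another and heuristics that are nearly identical. They also show that copies of a random heuristic can outvote the real ones. Such dependencies have unbounded degree and unbounded strength, and the correlated sources may far outnumber the useful ones. We ask when correlated noise can be told apart from the label, and whether this can be done efficiently.

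The usual plan, to learn the structure and then infer the label, is not available at this level of generality. Even with labels, structure recovery can take a number of samples exponential in the strength of the dependencies (Santhanam and Wainwright, 2012). Pairwise hard constraints can also encode any Boolean circuit, so a group of sources can imitate a latent variable.

We propose to learn the label without the structure. Fix the outputs of all but a few sources, and consider the log probability of the outputs of those few. Dependencies of order $r$ contribute a polynomial of degree $r$, however strong they are. Anything of higher degree comes from the label, and we show that it determines the label's posterior. To learn these conditional distributions we use multicalibration, which requires no initialization and no convexity.

Our main technical result is that calibration against polynomials of *constant* degree is enough. The degree does not depend on the target accuracy, the strength of the dependencies, or the weakness of the informative sources. The algorithm is therefore polynomial in all of these quantities. We obtain three results.

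- **Labels.** Under arbitrary dependencies among the sources, the posterior can be learned wherever the label and constantly many informative sources remain uncertain (Theorem 1). The algorithm is not told which sources these are.
- **Structure.** If the total weight on each source is $O(\log n)$, for $n$ sources, all dependencies can be recovered in polynomial time (Theorem 2). This is the range covered by supervised methods.
- **Limits.** Both kinds of uncertainty are necessary, and the sample complexity must grow as $n^{\Omega(r)}$ (Theorem 3).

The results are theoretical. Our exponents are large, and we do not propose the algorithm as a practical replacement for existing ones.

## 2. Background

The outputs of $n$ labeling functions, or *sources*, on a data point form a vector $x\in\{-1,0,1\}^n$, where $0$ means abstention. The true label $y\in\{-1,1\}$ is never observed. We receive independent samples of $x$.

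Fix $r\ge2$. A factor graph in which each factor touches at most $r$ sources, and possibly the label, can be written as

$$
p(x,y)\ \propto\ e^{yF(x)/2}\prod_{|S|\le r}\psi_S(x_S),\qquad F(x)=\sum_{|S|\le r}F_S(x_S). \tag{1}
$$

Here $F(x)=\log\frac{p(y=1\mid x)}{p(y=-1\mid x)}$ is the posterior log-odds, which is what data programming needs in order to produce training labels.

The factors $\psi_S$ are unknown and take values in $\{0\}\cup[e^{-W},e^W]$. Zeros are hard constraints. We assume nothing else about these factors, and our bounds are polynomial in $W$.

The terms $F_S$ are also unknown, with $|F_S|\le W$. Call two sources *linked* if they appear together in a nonzero $F_S$. We assume throughout that, for constants $\Delta\ge 0$ and $L\ge1$:

1. Each source is linked to at most $\Delta$ others.
2. Raising one output, with the others fixed, increases $F$ by an amount in $[0,L]$.

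The sign in the second condition says that no source counts against its own vote. It fixes the names of the two classes.

The accuracy dependency $\theta_jyx_j$ of Bach et al. contributes $2\theta_jx_j$ to $F$, and their correlation dependencies belong to $\psi$. Their pairwise model with bounded $\theta_j\ge0$ thus has $\Delta=0$, whatever its correlation graph. Their conjunction dependency $\theta\,\mathbf 1\{x_j=x_k=y\}$ with $\theta\ge0$ links $j$ and $k$ and keeps $F$ monotone.

## 3. Learning Labels without the Structure

A *probe* $\Phi$ is a set $B$ of $k$ sources together with two output values $x_j^0<x_j^1$ for each $j\in B$. We write $x\in\Phi$ if $x_j\in\{x_j^0,x_j^1\}$ for all $j\in B$. Such an $x$ splits into a position $z\in\{0,1\}^k$ and a *context* $\bar x=x_{\setminus B}$. Let $G_\Phi(\bar x)$ be the conditional distribution of $z$ given $x\in\Phi$ and $\bar x$.

Suppose that no two sources of $B$ are linked, and ignore zeros for now. Then $F(z,\bar x)=u+a\cdot z$ with $a\in[0,L]^k$, and $G_\Phi(\bar x)$ has the form

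$$
G(h,u,a)(z)\ \propto\ e^{h(z)}\left(1+e^{u+a\cdot z}\right). \tag{2}
$$

Here $h$ lies in the space $\mathcal P$ of multilinear polynomials in $z$ of degree at most $r$ with $h(0)=0$. Both $h$ and $u$ are sums of functions of at most $r$ coordinates of $\bar x$. The vector $a$ depends only on the sources linked to $B$. We set

$$K=4^{r+1},\qquad K^*=2K(\Delta+1).$$

### 3.1 Learning Objective

Like the marginal pseudolikelihood, our objective concerns the prediction of some sources from the others. We ask only that the prediction be calibrated.

A *feature* is an indicator $\phi(\bar x)=\mathbf 1\{\bar x_I=v\}$ with $|I|$ at most a constant $D'$. Let $\mathcal N$ be a $\nu$-net of the distributions on $\{0,1\}^k$, and let $[q]$ be the point of $\mathcal N$ nearest to $q$. We seek a predictor $q(\bar x)$ for which every residual

$$
\operatorname{res}(\gamma,\phi)=\mathbb E\Big[\mathbf 1\{x\in\Phi\}\,\mathbf 1\{[q(\bar x)]=\gamma\}\,\phi(\bar x)\,\big(\mathbf e_z-q(\bar x)\big)\Big],\qquad \gamma\in\mathcal N, \tag{3}
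$$

is small. Here $\mathbf e_z$ is the point mass at $z$. This is multicalibration (Hébert-Johnson et al., 2018).

### 3.2 Implementation

The algorithm takes one size parameter $t$. Its tolerances $\beta,\nu,\zeta$ are fixed inverse powers of $t$, chosen in Appendix A. We write $|\cdot|$ for the Euclidean norm. Call $(h',u',a')$ *admissible* if

$$a'\in[t^{-2},L]^K,\qquad |u'|\le2\log t,\qquad \min_zG(h',u',a')(z)\ge t^{-2}.$$

The admissible set has constant dimension and diameter $O(\log t)$. We search it on a grid whose mesh is a small constant times $\beta$.

> **Algorithm 1.**
>
> *Training.* For each probe $\Phi$ with $K$ or $K+1$ sources, start with $q$ uniform and repeat:
> 1. Estimate every residual (3) to within $\zeta/4$ on a fresh sample.
> 2. If all estimates have norm below $\zeta$, store $g_\Phi=[q]$ and stop.
> 3. Otherwise take an estimate $\hat e$ of some $\operatorname{res}(\gamma,\phi)$ with $|\hat e|\ge\zeta$. Replace $q$ by the projection of $q+\mathbf 1\{[q]=\gamma\}\phi\,\hat e$ onto the simplex.
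>
> *Prediction at $x$.*
> 1. For each $K$-source probe $\Phi\ni x$, find the admissible grid points with $|G(h',u',a')-g_\Phi(\bar x)|\le2\beta$. Each gives a *reading* $u'+a'\cdot z$.
> 2. Look for a $K^*$-source probe containing $x$ and a number $v$ such that each of its $K$-source subprobes has a reading within $1/(2t)$ of $v$.
> 3. Return $\hat F(x)=v$ if they exist, and $\hat F(x)=\bot$ otherwise.

We evaluate $q$ by replaying its updates. Some probes may be predicted badly, and agreement among subprobes protects against them. Running time counts arithmetic operations and evaluations of $\exp$ and $\log$.

## 4. Analysis

We first define the points at which the algorithm is required to answer.

**Definition.** A point $x$ is *$(\eta,\kappa)$-resolvable* if it lies in a probe of $K^*$ pairwise unlinked sources such that, in the context $\bar x$,

- every $a_j$ is at least $\kappa$, and
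- the probabilities $p(z,\bar x,y)$, over all $z$ and both $y$, are positive and within a factor $1/\eta$ of one another.

In words, some $K^*$ informative sources and the label can still vary once everything else is fixed. These sources may share factors $\psi_S$ with each other and with all the rest. They may also differ from point to point.

In the statements below, $t\ge\max\{2,n,W,1/\eta,1/\kappa,1/\epsilon,1/\delta\}$, and $C$ depends only on $r$, $\Delta$ and $L$.

**Theorem 1.** *For every model (1), Algorithm 1 uses at most $t^C$ unlabeled samples, and at most $t^C$ time for training and for each prediction. With probability at least $1-\delta$, the following hold for all $x$ outside a set of probability at most $\epsilon$.*

*(a) If $\hat F(x)\ne\bot$, then $|\hat F(x)-F(x)|\le\epsilon$.*

*(b) If $x$ is $(\eta,\kappa)$-resolvable, then $\hat F(x)\neq\bot$.*

Part (a) requires no informative source at all. Correlated noise therefore cannot make the algorithm report a wrong posterior, beyond the stated error. For part (b), suppose a user adds copies, noisy copies or Boolean circuits of sources outside the probe. The ratios in the definition do not change, so resolvable points stay resolvable. This is a worst-case form of the protection that Bach et al. observed experimentally.

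If no source is nearly determined by the others, we can learn the structure too, and the label need not be uncertain. Let $E_y(x)=\log p(x,y)-\log p(0,y)$.

**Theorem 2.** *Suppose in addition that*

*(i) $p(x',y)\ge\eta\,p(x,y)$ whenever $x$ and $x'$ differ in one coordinate;*

*(ii) both labels have probability at least $\eta$; and*

*(iii) for at least $K^*(\Delta+1)$ sources, raising the output always increases $F$ by at least $\kappa$.*

*Then $t^C$ unlabeled samples and time suffice to compute, with probability at least $1-\delta$, sums $\hat E_1,\hat E_{-1}$ of order-$r$ terms with $\max_{x,y}|\hat E_y(x)-E_y(x)|\le\epsilon$. They also suffice to estimate $p(y=1\mid x)$ within $\epsilon$ outside a set of probability at most $\epsilon$.*

Each $E_y$ has a unique expansion in the indicators $\mathbf 1\{x_S=v\}$ with $v\in\{-1,1\}^S$. Its weights are alternating sums of at most $2^r$ values of $E_y$. If nonzero weights have magnitude at least $\kappa$, thresholding therefore recovers the exact structure once $\epsilon<2^{-r-1}\kappa$.

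Condition (i) holds with $\log(1/\eta)$ proportional to the *width*, the largest total weight on one source. The cost is thus polynomial in $n$ and exponential in the width, as it is with labels (Klivans and Meka, 2017).

Either theorem lets us simulate a labeled data set.

**Corollary 1.** *Suppose that the points that are not $(\eta,\kappa)$-resolvable have probability at most $\epsilon_0$, or that Theorem 2 applies and $\epsilon_0=0$. Then $(tm)^C$ unlabeled samples and time suffice to generate $m$ labeled examples whose joint law is within total variation $m\epsilon_0+\epsilon$ of $m$ independent draws from $p$.*

So when $\epsilon_0$ is negligible, every supervised guarantee for structure or parameter learning holds without labels, at polynomial cost.

## 5. Lower Bounds

Say that a family of models *needs more than $m$ samples* if every estimator $f$ based on $m$ unlabeled samples has $\mathbb E|f(x)-p(y=1\mid x)|\ge1/8$ on some member. The expectation is over the sample and a fresh $x$.

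**Theorem 3.** *Fix $r\ge 2$, $\Delta=0$, $L=4$ and an odd $k\ge K^*$. There are families of models, each model having at least $k$ sources of accuracy weight $1$, with the following properties.*

*(a) All factors are pairwise and $|F|\le2k$, but no number of samples suffices.*

*(b) For any small $\eta$, all factors are pairwise and every point of the support is $(\eta,1)$-resolvable, but $\Omega(1/\eta)$ samples are needed.*

*(c) Every point of the support is $(e^{-2k},1)$-resolvable, but $\Omega(n^{(r-1)/2})$ samples are needed.*

In (a) the label is uncertain, but every informative source is determined by the others. In (b) enough sources are uncertain, but the label is nearly determined. So the option to decline in Theorem 1 is necessary, and so is a polynomial dependence on $1/\eta$.

Part (c) shows that the exponent must grow with $r$, although $O(\log n)$ labeled examples would find the informative sources by correlation. Bach et al. asked whether higher-order dependencies can be handled at their pairwise rate of $n\log n$ samples. In our setting, which drops their convexity condition, that is impossible for $r\ge4$.

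## 6. Related Work

Estimating source accuracies without labels goes back to Dawid and Skene (1979). Identification usually rests on three known groups of sources that are independent given the label (Allman et al., 2009; Steinhardt and Liang, 2016). We need no conditional independence.

The closest guarantees for unknown dependencies are those of Bach et al. (2017) and Varma et al. (2019). The latter use robust PCA for pairwise models under degree, clustering and incoherence conditions. Both have much smaller sample bounds than ours where their conditions hold. Balasubramanian et al. (2026) fit Ising label models by EM and show that ignoring dependence can leave a constant excess risk.

Model (1) is a mixture of two Markov random fields. Anandkumar et al. (2012) and Mazaheri et al. (2023) learn the structure of mixtures by rank tests, which need small separators. Sood and Shah (2026) treat two components with shared pairwise interactions of bounded width. They need the label sequence to lie in a known class of subexponential size, which excludes independent labels.

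Goel et al. (2020) learn conditional distributions in restricted Boltzmann machines by polynomial approximation. Their degree grows with the weights and the accuracy. Our polynomials only have to correlate with the prediction error, which lets their degree stay constant.

The training loop and its potential argument are those of Hébert-Johnson et al. (2018). Linear tests are known to suffice for monotone links (Kalai and Sastry, 2009; Gollakota et al., 2023), and we use that idea in Lemma 3. Dividing by a reference density, as in Lemma 2, recalls interaction screening (Vuffray et al., 2020). Our new step is a constant-degree test for the mixture (2).

Bogdanov et al. (2008) embedded circuits in Markov random fields, as we do in Theorem 3. Risteski and Vuong (2026) use such embeddings to show that learning to sample from an Ising model is cryptographically hard. Theorem 1 does not require a sampler.

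## 7. Conclusion and Future Directions

A latent label can be learned in polynomial time even when the dependencies among its sources cannot. It is enough that the label and a few informative sources remain uncertain given the rest.

Several questions are open. Our $K^*$ is exponential in $r$ and equals 128 for pairwise models with $\Delta=0$. Do $O(r)$ sources suffice? Our exponent $C$ comes from compactness arguments, and we have not computed it. Can it be made small? We also do not treat more than two classes, or dense dependencies that involve the label.

## References

Allman, Matias, Rhodes. Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.*, 2009.

Anandkumar, Hsu, Huang, Kakade. Learning high-dimensional mixtures of graphical models. arXiv:1203.0697, 2012.

Bach, He, Ratner, Ré. Learning the structure of generative models without labeled data. *ICML*, 2017.

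Balasubramanian, Podkopaev, Kasiviswanathan. Dependence-aware label aggregation for LLM-as-a-judge via Ising models. arXiv:2601.22336, 2026.

Bierstone, Milman. Semianalytic and subanalytic sets. *Publ. Math. IHÉS*, 1988.

Bochnak, Coste, Roy. *Real Algebraic Geometry*. Springer, 1998.

Bogdanov, Mossel, Vadhan. The complexity of distinguishing Markov random fields. *RANDOM*, 2008.

Dawid, Skene. Maximum likelihood estimation of observer error-rates using the EM algorithm. *J. R. Stat. Soc. C*, 1979.

Goel, Klivans, Koehler. From Boltzmann machines to neural networks and back again. *NeurIPS*, 2020.

Gollakota, Gopalan, Klivans, Stavropoulos. Agnostically learning single-index models using omnipredictors. *NeurIPS*, 2023.

Hébert-Johnson, Kim, Reingold, Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. *ICML*, 2018.

Kalai, Sastry. The Isotron algorithm: high-dimensional isotonic regression. *COLT*, 2009.

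Klivans, Meka. Learning graphical models using multiplicative weights. *FOCS*, 2017.

Mazaheri, Gordon, Rabani, Schulman. Causal discovery in mixtures of populations. arXiv:2311.07454, 2023.

Ratner, De Sa, Wu, Selsam, Ré. Data programming: creating large training sets, quickly. *NeurIPS*, 2016.

Risteski, Vuong. A computational phase transition for learning-to-sample from Ising models. arXiv:2605.24752, 2026.

Santhanam, Wainwright. Information-theoretic limits of selecting binary graphical models in high dimensions. *IEEE Trans. Inf. Theory*, 2012.

Sood, Shah. Learning mixtures of exponential family. arXiv:2611.15698, 2026.

Steinhardt, Liang. Unsupervised risk estimation using only conditional independence structure. *NeurIPS*, 2016.

Varma, Sala, He, Ratner, Ré. Learning dependency structures for weak supervision models. *ICML*, 2019.

Vuffray, Misra, Lokhov. Efficient learning of discrete graphical models. *NeurIPS*, 2020.

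## A. Proofs

Positive constants $c,C$ depend only on $r,\Delta,L$ and may change from line to line. We may assume that $t$ exceeds any such constant. We use two published facts.

**Fact 1** (Łojasiewicz inequality; Bierstone and Milman, 1988, Theorem 6.4). Let $f_1,f_2$ be real analytic near a compact semialgebraic set, on which $f_1=0$ implies $f_2=0$. Then $|f_1|\ge c|f_2|^N$ on that set, for some $c>0$ and positive integer $N$.

**Fact 2** (Bochnak et al., 1998, Proposition 2.6.1). A semialgebraic function of $t$ is bounded by a power of $t$ for all large $t$.

### A.1 Outline and Lemma Statements

#### A.1.1 Outline of Theorem 1 Proof

Lemma 1 shows that an accurate prediction gives accurate readings. Lemmas 2 and 3 construct, for each possible prediction, a polynomial in $(h,u)$ that correlates with the prediction error. Lemma 2 confines $h$ to the vicinity of three points, and Lemma 3 then handles $u$. Since $h$ and $u$ are polynomials in the context, calibration makes this correlation small. Lemma 4 concludes that the error is small.

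#### A.1.2 Lemma Statements

Put $s=\beta^{-4}$, and let $k\in\{K,K+1\}$. Call $a\in[0,L]^k$ *regular* if at least $K$ of its entries are at least $s^{-3}$, or if none is. Call a context regular for a probe if the probe's sources are pairwise unlinked and its vector $a$ is regular.

**Lemma 1.** *There is a constant $C_0$ with the following property. Let $(h',u',a')$ be admissible and let $(h,u,a)\in\mathcal P\times\mathbb R\times[0,L]^K$. If $|G(h,u,a)-G(h',u',a')|\le t^{-C_0}$, then $|u-u'|+\|a-a'\|_1\le1/(2t)$.*

**Lemma 2.** *There are constants $D,M$ with the following property. Let $a\in[0,L]^k$ have $K$ entries that are at least $s^{-3}$, and put $\alpha(z)=a\cdot z$. Let $g$ be a distribution on $\{0,1\}^k$ with $\min g\ge1/s$. Then there exist $h_0\in\mathcal P$ with $\|h_0\|_\infty\le C\log s$, and a polynomial map $T_1$ of degree at most $D$ with coefficients at most $s^C$, such that for all $h\in\mathcal P$ and $u\in\mathbb R$,*

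$$\langle T_1(h),\,G(h,u,a)-g\rangle\ge\min\{1,d(h)\}^M,\qquad d(h)=\min_{i\in\{-1,0,1\}}\|h-h_0-i\alpha\|_\infty .$$

**Lemma 3.** *Let $a$ be regular and $\min g\ge1/s$. There is a polynomial map $T$, of degree at most a constant $D$ and with coefficients at most $s^C$, such that whenever $\|h\|_\infty,|u|\le s$,*

$$\langle T(h,u),\,G(h,u,a)-g\rangle\ \ge\ |G(h,u,a)-g|^2-1/s.$$

**Lemma 4.** *Suppose that the model has no hard constraints, that $W\le t^{O(1)}$, and that $\beta$ is a small enough inverse power of $t$. For suitable $D',\nu,\zeta$, training a probe $\Phi$ takes $\beta^{-C}$ samples and time. With probability at least $1-\beta$, the following holds for all $x\in\Phi$ outside a set of probability at most $\beta$. If $\bar x$ is regular, and at least one of $G_\Phi(\bar x)$ and $g_\Phi(\bar x)$ has all entries at least $\beta$, then $|G_\Phi(\bar x)-g_\Phi(\bar x)|\le\beta$.*

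### A.2 Proof of Theorem 1

It suffices to take $\eta=\kappa=\epsilon=\delta=1/t$.

Replace each zero of a factor by $e^{-W'}$, where $W'=3W(n+1)^r+2n+t$. This changes $p$ by at most $e^{-t}$ in total variation. It preserves $F$, and resolvable points stay resolvable. Since the algorithm uses $t^C$ samples, it is enough to prove the theorem for the new model with both error probabilities $1/(2t)$.

Choose $\beta$ so that Lemma 4 applies, $(3n)^K\beta\le1/(2t)$, and $3\beta\le\min\{t^{-C_0},t^{-2}\}$. Apply Lemma 4 to all $K$-source probes, of which there are at most $(3n)^K$. Let $x$ lie outside their exceptional sets.

*Regular probes give correct readings.* Suppose $\Phi\ni x$ has a regular context and a reading from $(h',u',a')$. Then $\min g_\Phi\ge t^{-2}-2\beta\ge\beta$, so $|G_\Phi-G(h',u',a')|\le3\beta$. By Lemma 1, the reading is within $1/(2t)$ of $u+a\cdot z=F(x)$.

*Part (a).* Any $K^*$ sources include $2K$ that are pairwise unlinked. Among these, some $K$ have increments $a_j$ at $x$ that are all at least $s^{-3}$ or all below it. That subprobe is regular, so $|v-F(x)|\le1/t$.

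*Part (b).* Take the probe that makes $x$ resolvable. Each of its $K$-source subprobes has $a_j\ge1/t$, $|u|\le\log t$ and $\min G_\Phi\ge2^{-K}/t$. It is regular, so $|G_\Phi-g_\Phi|\le\beta$. A grid point next to its true parameters is admissible and gives a reading. These readings are all within $1/(2t)$ of $F(x)$, so the search succeeds. ∎

### A.3 Proof of Theorem 2

Let $\epsilon'=t^{-C'}$ for a sufficiently large constant $C'$. By (iii), there are $K^*$ informative sources that are pairwise unlinked.

*Probability ratios.* Fix a source $j$ and two of its values. Let $f(x_{\setminus j})\in[\eta/2,1-\eta/2]$ be the conditional probability of the larger value, given $x_{\setminus j}$ and that $x_j$ takes one of the two.

For each set $A$ of $K$ other sources, define a predictor $f_A$ as follows. Give $i\in A$ the pair $\{-1,0\}$ if $x_i=-1$, and $\{0,1\}$ otherwise. This defines a probe $\Phi$ on $A\cup\{j\}$. Condition $g_\Phi(\bar x)$ on the observed values in $A$, and use $1/2$ if this is undefined.

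For some $A$, all its sources are informative and $A\cup\{j\}$ is pairwise unlinked. Then every context is regular, and $\min G_\Phi\ge(\eta/2)^{K+1}$. By Lemma 4, this $f_A$ has mean squared error at most $t^C\beta$. Choosing $A$ by squared loss on a fresh sample gives the same bound.

Take $\beta$ small and apply Markov's inequality. Outside a set of probability $\epsilon'$, we now know $\log p(x')-\log p(x)$ within $\epsilon'$ for every neighbor $x'$ of $x$.

*Log-odds.* By (i), every $x$ with $|F(x)|\le\log(1/\epsilon')+rL$ is $(\eta',\kappa)$-resolvable, where $\eta'=\eta^{2K^*}e^{-rL}\epsilon'$. Apply Theorem 1 with this $\eta'$ and with accuracy and failure probability $\epsilon'$.

Call $x$ *typical* if its Hamming ball of radius $r$ avoids both exceptional sets. By (i), atypical points have probability at most $2(3n/\eta)^r\epsilon'$.

*Interpolation.* Any sum $E$ of order-$r$ terms satisfies

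$$E(x')=\sum_{|S|\le r}\sum_{I\subseteq S}(-1)^{|S\setminus I|}E(x'_I,x_{\setminus I})\quad\text{for all }x'.$$

So if we know $E_y$ on the ball around $x$, up to an additive constant and error $O(\epsilon')$, we know it everywhere within $O(n^r\epsilon')$. The constant is fixed by $E_y(0)=0$. At a typical $x$ we know $\log p$ on the ball in this sense. There are two cases.

1. $\hat F$ answers on the whole ball. Since $\log p(x',y)=\log p(x')-\log(1+e^{-yF(x')})$, we obtain both $E_1$ and $E_{-1}$.
2. $\hat F$ declines somewhere on the ball. Then $|F|\ge\log(1/\epsilon')$ on the whole ball, with a constant sign $y(x)$. Hence $\log p(x')=\log p(x',y(x))+O(\epsilon')$ there, and we obtain $E_{y(x)}$ without yet knowing $y(x)$.

*Naming the classes.* Draw $t^2$ fresh points. Except with probability $o(1/t)$, all are typical, both labels occur, and each point in case 2 has label $y(x)$. The resulting list contains estimates of both $E_1$ and $E_{-1}$, and nothing else.

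The statistic $E(1,\dots,1)-E(-1,\dots,-1)$ is larger for $E_1$ than for $E_{-1}$ by at least $\kappa$. Return its maximizer on the list as $\hat E_1$ and its minimizer as $\hat E_{-1}$.

At a new typical $x$, case 1 gives the posterior through $\hat F(x)$. In case 2, the same statistic identifies $y(x)$, which has posterior probability at least $1-\epsilon'$. ∎

### A.4 Proof of Corollary 1

Apply Theorem 1 or 2 with accuracy $\epsilon/(3m)$ and failure probability $\epsilon/3$. Label $m$ fresh points by sampling from the estimated posterior, and arbitrarily if it is $\bot$. If training succeeds, each label can be coupled to the true one except with probability $\epsilon_0+2\epsilon/(3m)$. ∎

### A.5 Proof of Theorem 3

Each construction has two groups of sources. In models of type $i\in\{1,2\}$, an odd number of $\pm1$-valued sources in group $i$ have accuracy weight $1$. The other group is independent of group $i$ and of the label, and imitates group $i$.

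Let $\pi_1,\pi_2$ be the two posteriors. Under type 1, the vote sums of the two groups have opposite signs with probability $1/2$. In that event, $|\pi_1-\pi_2|\ge\tanh1>3/4$. Suppose the laws of $m+1$ points under the two types are within total variation $1/8$. Then the expected errors of any estimator under the two types sum to at least $3/8-1/8$, so one is at least $1/8$. It remains to bound this distance.

Pairwise hard constraints implement circuits on $\pm1$-valued wires. Negation is immediate. For the conjunction of $x_1$ and $x_2$, add a source $x_3$. Let $x_3=-1$ require $x_1=-1$, let $x_3=0$ require $(x_1,x_2)=(1,-1)$, and let $x_3=1$ require $(x_1,x_2)=(1,1)$. The output wire indicates whether $x_3=1$. Each input has exactly one allowed extension.

(a) Each group has $k$ voters and a circuit computing the indicators of their $2^k$ patterns. The genuine voters have law proportional to $\cosh(\sum_jx_j)$. Unary factors on the indicators give the imitating voters exactly this law. The distance is zero.

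(b) Each group has $k$ voters and an even number $J$ of exact copies of a hub $x_0$. In the genuine group, all $k+J$ sources have accuracy weight $1$. In the imitating group, the hub is uniform and the voters have factors $e^{x_0x_j}$. The genuine hub differs from $y$ with probability at most $e^{-2J}$, so the distance is at most $2(m+1)e^{-2J}$. Every point of the support is resolvable with $\eta=e^{-2(J+k)}$.

(c) Add $r-1$ uniformly random addresses, each with $2^J$ values, and circuits computing the indicator of each value. This uses $n=O(2^J)$ sources and defines $2^{J(r-1)}$ equally likely cells. Draw an independent uniform sign $\sigma$ for each cell. Give each of the $k$ imitating voters the factor $e^{\sigma x_j}$ when that cell's $r-1$ indicators are on. These factors have order $r$.

Average over the signs. If the $m+1$ points fall in distinct cells, their signs act as independent labels, and the two types have the same law. The distance is thus at most $(m+1)^22^{-J(r-1)}$. The $k$ genuine voters make every point of the support resolvable with $\eta=e^{-2k}$. ∎

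### A.6 Proofs of Lemmas

Write $\chi_w(\tau)=\log(1-w+we^\tau)$ and $a(I)=\sum_{j\in I}a_j$.

#### Proof of Lemma 1

Put $w=e^u/(1+e^u)$, and define $w'$ likewise. The multilinear coefficients of degree above $r$ in $\log G(h,u,a)-\log G(h',u',a')$ are those of

$$f(z)=\chi_w(a\cdot z)-\chi_{w'}(a'\cdot z).$$

*Exact case.* Let $w\in[0,1]$, $a\ge0$, $w'\in(0,1)$ and $a'>0$. We claim that $\deg f\le r$ implies $(w,a)=(w',a')$.

Fix a set $S$ of $r+1$ coordinates, and let

$$R(X)=\prod_{I\subseteq S}\big(1-w+we^{a(I)}X\big)^{(-1)^{|I|}}.$$

Define $R'(Y)$ in the same way from $(w',a')$. If $w\in\{0,1\}$, or if $a_j=0$ for some $j\in S$, then $R$ is constant. Otherwise its zeros are negative, and the one of largest modulus is $-(1-w)/w$, which no other factor cancels. The function $R'$ is of this second kind.

Since $\deg f\le r$, we have $R(e^{a\cdot z})=R'(e^{a'\cdot z})$ for all $z$ supported outside $S$. Clearing denominators gives a nonzero polynomial $\Pi(X,Y)$, with at most $N=(2^r+1)^2$ monomials, that vanishes at these points.

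Suppose a nonzero polynomial $\tilde\Pi$ vanishes at $(e^{a\cdot z},e^{a'\cdot z})$ for all $z$ supported in a set $J$. It has at least two monomials. Suppose also that, for some $j\in J$, the quantity $ia_j+i'a'_j$ is not the same for all its monomials $X^iY^{i'}$. Subtract from $\tilde\Pi(e^{a_j}X,e^{a'_j}Y)$ a multiple of $\tilde\Pi$ that cancels one monomial. The result is nonzero, has fewer monomials, and vanishes for $z$ supported in $J\setminus\{j\}$.

Starting from $\Pi$, this process stops within $N-2$ steps, with $|J|\ge K-(r+1)-(N-2)\ge N$. Compare two of the remaining monomials. Since $a'_j>0$, there is one $\gamma\ge0$ with $a_j=\gamma a'_j$ for all $j\in J$.

Now fix $z$ supported outside $S\cup J$. The function $\tau\mapsto\Pi(e^{a\cdot z+\gamma\tau},e^{a'\cdot z+\tau})$ is a sum of at most $N$ real exponentials. It vanishes at all subset sums of $(a'_j)_{j\in J}$, which take at least $N+1$ values. So it vanishes identically, and

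$$R(e^{a\cdot z+\gamma\tau})=R'(e^{a'\cdot z+\tau})$$

as meromorphic functions of $\tau\in\mathbb C$. The right side is not constant, so $\gamma>0$ and $R$ is of the second kind.

The least positive imaginary part of a zero is $\pi/\gamma$ on the left and $\pi$ on the right. Hence $\gamma=1$. Comparing the largest real part of a zero gives $u+a\cdot z=u'+a'\cdot z$. Thus $w=w'$, and $a_j=a'_j$ outside $S$. Repeating with a disjoint $S$ proves the claim.

*Stability.* Let $f_S$ be the multilinear coefficients of $f$. The function $\sum_{|S|>r}(e^{f_S}-1)^2$ is continuous and rational in $w$, $w'$, $A_j=e^{a_j}$ and $A'_j=e^{a'_j}$. Minimize it over the compact set given by

$$w\in[0,1],\quad \min\{w',1-w'\}\ge\tfrac1{1+t^2},\quad A_j\in[1,e^L],\quad A'_j\in[1+t^{-2},e^L],$$
$$|w-w'|+\|A-A'\|_1\ge t^{-4}.$$

The minimum is positive by the claim, and it is semialgebraic in $t$. By Fact 2, applied to its reciprocal, it is at least $t^{-C}$.

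Under the hypothesis of the lemma, $|f_S|\le Ct^{2-C_0}$ for $|S|>r$. For large $C_0$ this forces $|w-w'|+\|A-A'\|_1<t^{-4}$. Hence $|u-u'|+\|a-a'\|_1\le Ct^{-2}$. ∎

#### Proof of Lemma 2

Order the coordinates so that $a_1,\dots,a_K\ge s^{-3}$. We rescale so that no constant depends on how small these entries are.

Put $b_j=a_j$ for $j\le K$, and $b_{K+1}=1$ if $k=K+1$. Let $\xi_j=b_jz_j$ and $\xi_S=\prod_{j\in S}\xi_j$. Expand functions on the cube as $f=\sum_Sf[S]\xi_S$. Write $\langle\cdot,\cdot\rangle_b$ and $|\cdot|_b$ for the Euclidean structure on the coefficients $f[S]$. Then $\alpha[\{j\}]=1$ for $j\le K$, $|\alpha|_b\le C$, and $\|f\|_\infty\le C|f|_b$.

If $f$ is extended smoothly to the box $\prod_j[0,b_j]$, then

$$f[S]=\mathbb E\,\partial_Sf(\xi), \tag{4}$$

where the $\xi_j$ are independent and uniform on $[0,b_j]$ for $j\in S$, and zero otherwise.

For $\lambda$ with $\lambda[\emptyset]=0$, put

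$$v_0=e^\lambda-1,\qquad v_1=e^{\lambda+\alpha}-1,\qquad \mu=\max_ze^{\lambda(z)}\ge1 .$$

Every bound below that mentions $v$ holds for both $v=v_0$ and $v=v_1$. Call a polynomial map *tame* if its degree and its coefficients in the rescaled coordinates are at most $C$.

Let $\mathcal S=\{h-\log g+\log g(0):h\in\mathcal P\}$. We will find $\lambda_0\in\mathcal S$ and a tame $U$ such that

$$\langle U(\lambda),v\rangle_b\ge c\,\mu\min\{1,d_b\}^M\quad\text{for all }\lambda\in\mathcal S, \tag{5}$$

where $d_b$ is the $|\cdot|_b$-distance from $\lambda$ to the three points $\lambda_i=\lambda_0+i\alpha$.

**Step 1: coefficients of an exponential.** Put $\omega_S=(2k)^{|S|}$ and $\rho=\max\{1,\max_S|\lambda[S]|^{1/\omega_S}\}$. Let $\ell$ be $\lambda$ or $\lambda+\alpha$, extended multilinearly. Then $e^\ell\le C\mu$ on the box.

Let $S\neq\emptyset$. By (4) and the chain rule, $e^\ell[S]$ is an average of $e^\ell$ times a sum of boundedly many products

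$$\prod_{I}\ell[J_I]\,\xi_{J_I\setminus I}.$$

Here $I$ runs over the blocks of a partition of $S$, and $I\subseteq J_I\subseteq S$.

If no $J_I$ equals $S$, each factor is $O(\rho^{\omega_S/2k})$, so the product is $O(\rho^{\omega_S/2})$. If $J_I=S$ for some $I$, distribute $\xi_{S\setminus I}$ over the other blocks. Each other factor becomes $\ell[J]\xi_J$, which is $O(\|\ell\|_\infty)$. Hence, for all $\lambda$,

$$|v[S]|\le C\mu\,(1+\|\lambda\|_\infty)^k\rho^{\omega_S}. \tag{6}$$

Now suppose $\|\lambda\|_\infty$ is at most a constant. Deleting the term $\ell[S]\xi_S$ from $\ell$ leaves only products of the first kind. On the subcube spanned by $S$, this deletion changes $\ell$ only at the top corner, and by a bounded amount. The mean value theorem gives

$$v[S]=c_S\,\lambda[S]+O(\rho^{\omega_S/2}),\qquad c\le c_S\le C. \tag{7}$$

**Step 2: a test for large $\lambda$.** Let $N=2(2k)^k$, so that each $N/\omega_S$ is an even integer. Define

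$$Q(\lambda)=\sum_{S\ne\emptyset}\lambda[S]^{N/\omega_S},\qquad H(\lambda)=\sum_z\lambda(z)^2 .$$

Note that $\rho^N\le1+Q$.

Let $\bar\lambda$ be the mean of $\lambda$ over the cube, and define $U_1$ by $\langle U_1(\lambda),f\rangle_b=\sum_z(\lambda(z)-\bar\lambda)f(z)$. Constants contribute zero, so we may evaluate it on $e^\ell$ in place of $v$. The maximizer of $\lambda$ contributes at least $2^{-k}\|\lambda\|_\infty\mu$. Each negative term is at least $-C\mu$, because $\tau e^{-\tau}\le1$. Hence $\langle U_1,v\rangle_b\ge-C\mu$ always, and there is a constant $R_1$ such that $\langle U_1,v\rangle_b\ge\mu$ when $H\ge R_1/2$.

Define $U_2(\lambda)[S]=\lambda[S]^{N/\omega_S-1}$. By (6), $|\langle U_2,v\rangle_b|\le C\mu(1+H)^k(1+Q)$ always. By (7), when $H\le2R_1$,

$$\langle U_2,v\rangle_b\ge cQ-C\rho^{N-1}\ge c'Q-C'.$$

Consider $U_2+(H/R_1)^\ell(1+Q)U_1$, where from now on $\ell$ denotes a large constant integer. Its inner product with $v$ is at least

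- $c'Q-C'-2^{-\ell}C(1+Q)$ when $H\le R_1/2$;
- $c'Q-C'$ when $R_1/2\le H\le2R_1$;
- $\mu(1+Q)\big[(H/R_1)^\ell-C(1+H)^k\big]$ when $H\ge2R_1$.

In the first two cases $1\le\mu\le C$. Choosing $\ell$ large and rescaling gives a tame $U_{\rm far}$ and a constant $R\ge4$ with

$$\langle U_{\rm far}(\lambda),v\rangle_b\ge(Q-R/4)\,\mu\quad\text{for all }\lambda. \tag{8}$$

If $\mathcal S$ misses the compact set $\mathcal B=\{Q\le2R\}$, then (5) holds with $U=U_{\rm far}$ and the $\lambda_0$ given by $h=0$. Assume from now on that $\mathcal S$ meets $\mathcal B$.

**Step 3: where $v_0$ and $v_1$ are parallel.** Let

$$\Gamma(\lambda)=|v_0|_b^2|v_1|_b^2-\langle v_0,v_1\rangle_b^2 .$$

To use compactness, we allow every $a\in[0,L]^k$ in this step. The rule $\xi_j^2=b_j\xi_j$ defines a commutative algebra even if some $b_j$ vanish. Its exponential is entire in $a$ and the coefficients, and so is $\Gamma$.

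If $f\ne0$ and $f[\emptyset]=0$, then $e^f\ne1$. Indeed, for a minimal $S$ with $f[S]\neq0$, the coefficient $e^f[S]$ is a positive multiple of $f[S]$.

*Claim. If $\Gamma(\lambda)=\Gamma(\lambda')=0$ and $\lambda[S]=\lambda'[S]$ for all $|S|>r$, then $\lambda-\lambda'\in\{0,\pm\alpha\}$.*

A nontrivial relation $c_0v_0+c_1v_1=0$ says that $e^\lambda(c_0+c_1e^\alpha)=c_0+c_1$. Since $e^\alpha\ne1$, we have $c_0+c_1\ne0$. So $e^{-\lambda}=1-w+we^\alpha$ for some real $w$.

Substituting $\xi_j=b_jz_j$ shows that $1-w+we^{a\cdot z}>0$ for every $z$. Hence $\chi_w$ is analytic near $[0,\sum_ja_j]$. By (4), extended by continuity when some $b_j=0$, and by the injectivity of the exponential,

$$\lambda[S]=-\mathbb E\,\chi_w^{(|S|)}(V_S)\quad\text{for }S\subseteq\{1,\dots,K\}.$$

Here $V_S$ is a sum of independent uniform variables on $[0,a_j]$ for $j\in S$. The same holds for $\lambda'$ with some $w'$.

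Put $\varphi=\chi_w-\chi_{w'}$, $S_0=\{1,\dots,r+1\}$ and $\Psi(\tau)=\mathbb E\,\varphi^{(r+1)}(\tau+V_{S_0})$. Then $\mathbb E\,\Psi^{(|I|)}(V_I)=0$ for every $I\subseteq\{r+2,\dots,K\}$.

Suppose $k_0$ of these $K-r-1$ coordinates have $a_j=0$, and $k_1$ have $a_j>0$. All iterated differences at $0$ of $\Psi,\Psi',\dots,\Psi^{(k_0)}$, with steps given by subsets of the positive $a_j$, vanish. So $\Psi$ vanishes to order $k_0+1$ at every subset sum, and there are at least $k_1+1$ distinct sums. By Rolle's theorem, $\Psi'$ has at least $K-r-1$ real zeros, counted with multiplicity.

Let $S_+=\{j\in S_0:a_j>0\}$ and $i=r+2-|S_+|\ge1$. Up to a nonzero factor,

$$\Psi'(\tau)=\sum_{I\subseteq S_+}(-1)^{|I|}\varphi^{(i)}(\tau+a(I)).$$

As a function of $X=e^\tau$, the derivative $\chi_w^{(i)}$ is rational of degree at most $i$. It has no pole if $w\in\{0,1\}$. Otherwise it has exactly one, at $X=1-1/w\ne0$.

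So $\Psi'$ has degree at most $2i\cdot2^{|S_+|}\le2^{r+2}<K-r-1$, and it vanishes identically. If $\varphi^{(i)}$ had a pole, one of largest modulus would survive in the sum, because the terms with $I\ne\emptyset$ have poles of smaller modulus. Therefore $w=w'$ or $\{w,w'\}=\{0,1\}$. This proves the claim.

Apply Fact 1 to $\Gamma(\lambda)+\Gamma(\lambda')$ and $\prod_{i=-1}^1|\lambda-\lambda'-i\alpha|_b^2$. The compact set consists of all $a\in[0,L]^k$ and all $\lambda,\lambda'\in\mathcal B$ that agree above degree $r$.

Return to the given $a$, and let $\lambda_0$ minimize $\Gamma$ on $\mathcal S\cap\mathcal B$. The points $\lambda_i$ are at mutual distance at least $1$. So there is an even constant $M$ with

$$\Gamma(\lambda)\ge\tfrac12\big(\Gamma(\lambda)+\Gamma(\lambda_0)\big)\ge c\,d_b^M\quad\text{on }\mathcal S\cap\mathcal B. \tag{9}$$

**Step 4: a test for bounded $\lambda$.** The entire map

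$$U_0=\big(|v_1|_b^2-\langle v_0,v_1\rangle_b\big)v_0+\big(|v_0|_b^2-\langle v_0,v_1\rangle_b\big)v_1$$

satisfies $\langle U_0,v_0\rangle_b=\langle U_0,v_1\rangle_b=\Gamma$.

Take a ball of constant radius that contains $\mathcal B$ and the $\lambda_i$. For any constant $\iota>0$, a Taylor polynomial $P$ of constant degree is within $\iota$ of $U_0$ in the $C^M$ norm on this ball, uniformly in $a$.

Let $P_i$ be the Taylor polynomial of $U_0-P$ at $\lambda_i$, of degree $M-1$. Let $\mathcal L_i$ be the quadratic in $\lambda[\{1\}]$ that equals $1$ at $\lambda_i$ and $0$ at the other two points. Put

$$U_{\rm near}=P+\sum_i\big(1-(1-\mathcal L_i^M)^M\big)P_i .$$

This map is tame. The difference $U_0-U_{\rm near}$ vanishes to order $M$ at each $\lambda_i$. Its $C^M$ norm is at most $C\iota$, with $C$ independent of $\iota$. Thus $|U_0-U_{\rm near}|_b\le C\iota\,d_b^M$ on $\mathcal B$. For small $\iota$, (9) gives

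$$\langle U_{\rm near}(\lambda),v\rangle_b\ge c\,d_b^M\quad\text{on }\mathcal S\cap\mathcal B. \tag{10}$$

**Step 5: joining the tests.** Let $Z(\lambda)$ be the product of $|\lambda-\lambda_i|_b^M$ over those $i$ with $Q(\lambda_i)\le R$. Then $Z\ge c$ when $Q\ge2R$. Also $Z\le Cd_b^M$ when $Q\le R/2$, since the omitted points are at distance at least $c$ from that set.

For a large constant integer $\ell$, put

$$U=U_{\rm near}+(Q/R)^\ell\,Z\,U_{\rm far}.$$

Let $\lambda\in\mathcal S$. On $\mathcal B$ we have $\mu\le C$.

- If $Q\le R/2$, the second term contributes at least $-2^{-\ell}Cd_b^M$ by (8). This is absorbed by (10).
- If $R/2\le Q\le2R$, its contribution is nonnegative, and (10) applies.
- If $Q\ge2R$, it contributes at least $c(Q/R)^\ell\mu$. By (6), $U_{\rm near}$ contributes at least $-C(1+Q)^C\mu$, with $C$ independent of $\ell$. For large $\ell$ the sum is at least $\mu$.

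This proves (5).

**Step 6: back to distributions.** For $h\in\mathcal P$, let $\lambda=h-\log g+\log g(0)$. Let $h_0$ correspond to $\lambda_0$, so $\|h_0\|_\infty\le C\log s$. Define $T_1$ by

$$\langle T_1(h),f\rangle=C\,\big\langle U(\lambda),\ f/g-f(0)/g(0)\big\rangle_b .$$

Its coefficients are at most $s^C$, since $b_j\ge s^{-3}$ and $g\ge1/s$. It vanishes on $f=g$.

By (2), $G/g=\pi_0e^\lambda+\pi_1e^{\lambda+\alpha}$ for some $\pi_0,\pi_1>0$. Since $\max_zG/g\ge1$, we have $(\pi_0+\pi_1)\mu\ge c$. Also $G/g-G(0)/g(0)=\pi_0v_0+\pi_1v_1$. The lemma now follows from (5) and $d_b\ge c\,d(h)$. ∎

#### Proof of Lemma 3

Suppose first that all $a_j<s^{-3}$, and take $T=h-\log g$. For $G_0\propto e^h$,

$$\langle T,G_0-g\rangle=\langle\log G_0-\log g,\ G_0-g\rangle\ge|G_0-g|^2 .$$

Since $|G-G_0|\le Cs^{-3}$ and $|T|\le Cs$, the lemma follows.

Otherwise, take $h_0$ and $T_1$ from Lemma 2, and put $h_i=h_0+i\alpha$. For fixed $i$,

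$$G(h_i,u,a)=P_0+w(u)(P_1-P_0),$$

where $P_0\propto e^{h_i}$, $P_1\propto e^{h_i+\alpha}$, and $w$ is a shifted logistic function. As $u$ ranges over $[-s,s]$, this traces a segment. Let $\bar g$ be its nearest point to $g$, attained at $\bar u$. Put

$$T^{(i)}(u)=\bar g-g+(u-\bar u)(P_1-P_0).$$

Write $G=G(h_i,u,a)$. Since $w$ is increasing with slope at most $1/4$, we have $T^{(i)}(u)=(G-g)+\vartheta\,(G-\bar g)$ for some $\vartheta\ge0$. The choice of $\bar g$ gives $\langle G-\bar g,G-g\rangle\ge0$. Hence $\langle T^{(i)}(u),G-g\rangle\ge|G-g|^2$.

Let $\mathcal L_i(h)$ be the quadratic in $h(1,0,\dots,0)$ that equals $1$ at $h_i$ and $0$ at the other two points. Its coefficients are at most $s^C$, since $a_1\ge s^{-3}$. Put $T_2=\sum_i\mathcal L_i(h)T^{(i)}(u)$.

The function $\langle T_2,G-g\rangle-|G-g|^2$ of $(h,u)$ is nonnegative when $h=h_i$. On $\|h\|_\infty,|u|\le s$, its size and its Lipschitz constant in $h$ are at most $s^{C_2}$, for a constant $C_2$. So it is at least $-s^{C_2}\min\{1,d(h)\}$.

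Take $T=T_2+s^{C_2+M(C_2+1)}T_1$. If $d(h)\le s^{-C_2-1}$, the loss above is at most $1/s$. Otherwise the $T_1$ term contributes at least $s^{C_2}$, which covers it. ∎

#### Proof of Lemma 4

Write $\mathbb E_\Phi[\cdot]=\mathbb E[\mathbf 1\{x\in\Phi\}\,\cdot\,]$, $G=G_\Phi(\bar x)$ and $g=g_\Phi(\bar x)$.

*Termination.* Suppose all estimates are within $\zeta/4$. Projection onto the simplex does not increase the distance to $G$. So each update lowers $\mathbb E_\Phi|G-q|^2\le2$ by at least

$$2\langle\hat e,\operatorname{res}(\gamma,\phi)\rangle-|\hat e|^2\ge\zeta^2/2.$$

The loop stops within $4/\zeta^2$ updates, and then every residual has norm at most $2\zeta$. By Hoeffding's inequality, polynomially many samples per round make all estimates accurate with probability at least $1-\beta$.

*Calibration against tests.* For each $\gamma\in\mathcal N$, let $T_\gamma(\bar x)$ be a combination of features whose vector coefficients have total norm at most $s^C$. Then

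$$\big|\mathbb E_\Phi\langle T_g(\bar x),G-g\rangle\big|\le s^C\big(\nu+2\zeta|\mathcal N|\big)\le1/s. \tag{11}$$

The last inequality holds once we choose first $\nu$ and then $\zeta$ as small inverse powers of $s$.

*Predictions away from the boundary.* Each coordinate of $(h(\bar x),u(\bar x))$ is a combination of features of order at most $r$, with total coefficient mass at most $t^C\le s$. The vector $a(\bar x)$ is determined by at most $k\Delta$ sources.

If $\min\gamma\ge1/s$ and $\bar x$ is regular, let $T_\gamma(\bar x)$ be the test of Lemma 3 for $(a(\bar x),\gamma)$, evaluated at $(h(\bar x),u(\bar x))$. Otherwise let it be zero. This is a combination of features of order at most $D'=rD+(K+1)\Delta$, with total norm at most $s^C$. By (11) and Lemma 3,

$$\mathbb E_\Phi\big[\mathbf 1\{\bar x\text{ regular},\ \min g\ge1/s\}\,|G-g|^2\big]\le2/s .$$

So the points with $\bar x$ regular, $\min g\ge1/s$ and $|G-g|>\beta$ have probability at most $2\beta^2$.

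*Predictions near the boundary.* Apply (11) with $T_\gamma=\sum_z\mathbf 1\{\gamma(z)<1/s\}\,\mathbf e_z$. This gives

$$\mathbb E_\Phi\sum_z\mathbf 1\{g(z)<1/s\}\,G(z)\le(2^k+1)/s .$$

So the points with $\min G\ge\beta$ and $\min g<1/s$ have probability at most $(2^k+1)\beta^3$.

Every violation of the lemma lies in one of these two sets, and their total probability is at most $\beta$. ∎
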